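\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\conv}{\operatorname{conv}}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\e}{\mathrm{e}}

\newtheorem*{theoremA}{Theorem A}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\title{An elementary proof of the optimality of empirical risk minimization in convex aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider bounded regression with the squared loss and a dictionary $F$ of $M$ functions. Lecu\'e (2013) showed that empirical risk minimization over $\conv(F)$ attains the optimal rate of convex aggregation, in deviation and in expectation. We prove this theorem for all $M$ and all sample sizes $n$, with explicit constants, without the theory of empirical processes. The only deviation estimate is a scalar Chernoff bound, summed over a finite subset of $\conv(F)$. It extends to the whole convex hull by one averaging step when $M>\sqrt n$, and by Cramer's rule when $M\le\sqrt n$.
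\end{abstract}

\section{Introduction and main results}

Let $(X,Y)$ be a random pair in $\cX\times\R$, where $\cX$ is a measurable space. We observe $n$ independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of it. The \emph{risk} and the \emph{empirical risk} of a measurable function $f\colon\cX\to\R$ are
\[
R(f)=\E\bigl(Y-f(X)\bigr)^2\qquad\text{and}\qquad
R_n(f)=\frac1n\sum_{i=1}^n\bigl(Y_i-f(X_i)\bigr)^2 .
\]
If $f$ depends on the observations, the expectation is taken over $(X,Y)$ only.

Fix a \emph{dictionary} $F=\{f_1,\dots,f_M\}$ of measurable functions. In \emph{convex aggregation} \cite{JN,Nem}, an estimator is judged by how far its risk exceeds the smallest risk in the convex hull $\conv(F)$. Tsybakov \cite{Tsy} identified the minimax order of this excess as
\[
\psi_n^{(C)}(M)=
\begin{cases}
\dfrac Mn, & \text{if } M\le\sqrt n,\\[2ex]
\sqrt{\dfrac1n\log\Bigl(\dfrac{\e M}{\sqrt n}\Bigr)}, & \text{if } M>\sqrt n .
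\end{cases}
\]
The obvious candidate for reaching it is \emph{empirical risk minimization} (ERM), that is, any measurable choice of
\[
\widehat f_n\in\argmin_{f\in\conv(F)}R_n(f).
\]
The bound of \cite{LM13} for this estimator is sharp up to a logarithmic factor, and Lecu\'e \cite{Lec} removed that factor.

The proof in \cite{Lec} rests on the isomorphic method of Bartlett and Mendelson \cite{BM}. It uses Talagrand's concentration inequality, symmetrization, the contraction principle, peeling and a fixed point. For $M\le\sqrt n$ these tools are applied to $\conv(F)$, following Koltchinskii \cite{Kol}. For $M>\sqrt n$ they are applied to the segments joining the points of a grid, each segment having its own risk minimizer, and Maurey's empirical method \cite{Pis} is then used twice. The same scheme of segments appears in recent work of Peng \cite{Peng} on affine estimators.

Other approaches also go through suprema of random processes. Bellec \cite{Bel} bounds the localized Gaussian and Rademacher averages of a convex hull of $M$ points, and such bounds yield rates once they are inserted in a localization theorem. The offset method \cite{LRS,KRV} avoids the fixed point, but keeps symmetrization and contraction, and needs a concentration inequality for suprema to give deviation bounds. The bound of order $M/n$ in \cite{PZ}, which covers more general losses, uses chaining, peeling and Talagrand's inequality.

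The purpose of this note is to show that none of this machinery is required. We compare risks and empirical risks on one finite subset of $\conv(F)$, always relative to the risk minimizer over the \emph{whole} convex hull. Because the loss is quadratic, this comparison extends deterministically to all of $\conv(F)$. For large $M$ the subset is Maurey's grid. For small $M$ it is a set of points maximizing a determinant. The ingredients are known, and each is credited and proved below. Our contribution is to combine them into a short proof of the following result.

\begin{theoremA}[Lecu\'e \cite{Lec}]
Let $n,M\ge1$ and $b>0$. Assume that $|Y|\le b$ and $\max_{j\le M}|f_j(X)|\le b$ almost surely. For every $x>0$, with probability at least $1-2\exp(-x)$,
\[
R(\widehat f_n)\le\min_{f\in\conv(F)}R(f)+c_0b^2\max\Bigl(\psi_n^{(C)}(M),\frac xn\Bigr).
\]
Moreover,
\[
\E R(\widehat f_n)\le\min_{f\in\conv(F)}R(f)+c_1b^2\psi_n^{(C)}(M).
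\]
One may take $c_0=c_1=2^{15}$.
\end{theoremA}

The statement in \cite{Lec} has probability $1-4\exp(-x)$ and unspecified absolute constants. We have made no attempt to optimize ours.

\section{Preliminaries on finite test sets}

Dividing $Y$ and the $f_j$ by $b$, we assume that $b=1$. We also discard the null set on which the bounds fail. Put $\cC=\conv(F)$ and fix a minimizer $f^*$ of $R$ over $\cC$, which exists by compactness of the simplex of weights. The excess loss of $f\in\cC$ is
\[
\cL_f(z,y)=\bigl(y-f(z)\bigr)^2-\bigl(y-f^*(z)\bigr)^2,\qquad (z,y)\in\cX\times\R .
\]
Write $P$ for integration with respect to the law of $(X,Y)$, and $P_n$ for the sample mean. Thus
\[
|\cL_f|\le4,\qquad P\cL_f=R(f)-R(f^*)\ge0,\qquad P_n\cL_f=R_n(f)-R_n(f^*).
\]
Throughout, $x>0$ is fixed and
\[
\psi=\psi_n^{(C)}(M),\qquad r=2^{12}\Bigl(4\psi+\frac xn\Bigr).
\]

Our first tool is Bernstein's classical argument for a finite class. The variance bound \eqref{eq:var} for convex classes on which it relies is standard, see \cite{LBW,BM}.

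\begin{proposition}\label{prop:finite}
Let $G\subset\cC$ be a non-random set with $|G|\le\exp(4n\psi)$. With probability at least $1-2\exp(-x)$,
\begin{equation}\label{eq:finite}
|(P-P_n)\cL_g|\le\frac{P\cL_g+r}{16}\qquad\text{for all } g\in G .
\end{equation}
\end{proposition}

\begin{proof}
Fix $g\in G$ and let $h=g-f^*$. For $0<t\le1$ we have $f^*+th\in\cC$, so
\[
0\le R(f^*+th)-R(f^*)=t^2\,\E h(X)^2+2t\,\E\bigl[(f^*(X)-Y)h(X)\bigr].
\]
Dividing by $t$ and letting $t\to0$ shows that the last expectation is non-negative. Taking $t=1$ then gives $\E h(X)^2\le P\cL_g$. Since $|\cL_g|=|h|\,|2y-g-f^*|\le4|h|$, we obtain
\begin{equation}\label{eq:var}
P\cL_g^2\le16\,P\cL_g .
\end{equation}
Let $s=\pm2^{-8}$. By \eqref{eq:var} and the inequality $\e^u\le1+u+u^2$ for $|u|\le1$,
\[
P\exp(s\cL_g)\le1+sP\cL_g+2^{-12}P\cL_g\le\exp\bigl(sP\cL_g+2^{-12}P\cL_g\bigr).
\]
By independence, $\E\exp\bigl(ns(P_n-P)\cL_g\bigr)\le\exp(2^{-12}nP\cL_g)$. Markov's inequality gives, for either sign,
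\[
\Pro\Bigl[\pm(P_n-P)\cL_g>\frac{P\cL_g+r}{16}\Bigr]\le\exp(-2^{-12}nr)=\exp(-4n\psi-x).
\]
Sum over the two signs and over $g\in G$.
\end{proof}

Our second tool comes from approximation theory. It is the Auerbach--Fekete choice of interpolation points, applied to a power of the given polynomial. For this device see \cite{BBCL}, \cite[Section 4.1]{AP} and \cite[Section 7.2]{DKT}, and for a related use of tensor powers see \cite{Bar}. We prove the version that we need.

\begin{lemma}\label{lem:norming}
Let $V\subset\R^M\setminus\{0\}$ be compact and non-empty. There are points $v_1,\dots,v_N\in V$, with $N\le8^M$, such that every quadratic form $q$ on $\R^M$ satisfies
\[
\max_{v\in V}|q(v)|\le8\max_{j\le N}|q(v_j)| .
\]
\end{lemma}

\begin{proof}
Let $\varphi(v)$ be the vector of all monomials of degree $2M$ in the coordinates of $v$. The span of $\varphi(V)$ has dimension $N$, where $1\le N\le\binom{3M-1}{2M}\le8^M$. Identify this span with $\R^N$, and choose $v_1,\dots,v_N\in V$ maximizing $|\det(\varphi(v_1),\dots,\varphi(v_N))|$. The maximum is positive because $\varphi(V)$ contains a basis. By Cramer's rule and maximality, every $v\in V$ satisfies
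\[
\varphi(v)=\sum_{j=1}^N\alpha_j\varphi(v_j)\qquad\text{for some }\alpha_1,\dots,\alpha_N\in[-1,1].
\]
Now $q(v)^M$ is a homogeneous polynomial of degree $2M$ in $v$, hence a linear function of $\varphi(v)$. Therefore $|q(v)|^M\le N\max_j|q(v_j)|^M$. Take $M$th roots.
\end{proof}

\section{Proof of Theorem A}

In each of the two ranges of $M$, we exhibit a non-random set $G\subset\cC$ with $|G|\le\exp(4n\psi)$ for which \eqref{eq:finite} implies
\begin{equation}\label{eq:goal}
P\cL_f\le2P_n\cL_f+r\qquad\text{for all } f\in\cC .
\end{equation}
This suffices. Indeed $P_n\cL_{\widehat f_n}\le0$, so Proposition~\ref{prop:finite} then shows that, with probability at least $1-2\exp(-x)$,
\[
R(\widehat f_n)-R(f^*)\le2^{12}\Bigl(4\psi+\frac xn\Bigr)\le2^{15}\max\Bigl(\psi,\frac xn\Bigr).
\]
Integrating the first of these tail bounds over $x>0$ gives $\E R(\widehat f_n)-R(f^*)\le2^{12}(4\psi+2/n)$. This is at most $2^{15}\psi$, because $\psi\ge1/n$.

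\subsection{The case $M>\sqrt n$}

Here $G$ is Maurey's grid \cite{Pis}, which was brought to aggregation in \cite{Nem,Tsy}. The mesh of the grid and the idea of sampling from the weights of the estimator are as in \cite{Lec}. The difference is that we average \eqref{eq:finite} directly, so that no segments are needed and $f^*$ does not have to be approximated. Inequalities are transferred by averaging in a similar way in \cite{SFBL} for margins, and in \cite{Oli,LM17} for quadratic forms.

If $\psi>1$, then \eqref{eq:goal} always holds, since $|\cL_f|\le4$ and $r>12$. Assume that $\psi\le1$. Let $m=\lceil1/\psi\rceil$, so that $1/\psi\le m\le2/\psi$, and let
\[
G=\Bigl\{\frac{h_1+\dots+h_m}{m}\colon h_1,\dots,h_m\in F\Bigr\}.
\]
To count $G$, put $a=n\psi^2=\log(\e M/\sqrt n)\ge1$. Then $\e M/m\le\e M\psi=\e^a\sqrt a\le a\e^a$, and so
\[
|G|\le\binom{M+m-1}{m}\le\Bigl(\e+\frac{\e M}{m}\Bigr)^m\le\bigl((1+a)\e^a\bigr)^m\le\exp(2am)\le\exp(4n\psi).
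\]

Fix a sample for which \eqref{eq:finite} holds. As $P\cL_g\ge0$, the right-hand side of \eqref{eq:finite} is at most $P\cL_g/2+r/16$. Hence
\begin{equation}\label{eq:grid}
P\cL_g\le2P_n\cL_g+r/8\qquad\text{for all } g\in G .
\end{equation}
Let $f=\sum_j\theta_jf_j$ be any convex combination. Draw $h_1,\dots,h_m$ independently from $F$ with probabilities $\theta_1,\dots,\theta_M$. Let $g\in G$ be their average, and let $\E'$ denote expectation over this draw, which is a finite sum. At each point $z$, the variable $g(z)$ has mean $f(z)$ and variance at most $1/m$. The bias--variance identity therefore gives, pointwise,
\[
\cL_f\le\E'\cL_g\le\cL_f+1/m .
\]
Applying $\E'$ to \eqref{eq:grid}, we get
\[
P\cL_f\le\E'P\cL_g\le2\,\E'P_n\cL_g+\frac r8\le2P_n\cL_f+\frac2m+\frac r8 .
\]
Since $2/m\le2\psi\le r/2$, this proves \eqref{eq:goal}.

\subsection{The case $M\le\sqrt n$}

Here $G$ comes from Lemma~\ref{lem:norming}. Zhang and Kileel \cite{ZK} combined such sets of points with a union bound to analyze random sketches, after projecting onto the unit sphere. We normalize by the excess risk plus $r$ instead, a weighting familiar from \cite{MN}.

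Let $\Lambda\subset\R^M$ be the simplex of probability vectors. For $\theta\in\Lambda$, write
\[
f_\theta=\sum_{j=1}^M\theta_jf_j\qquad\text{and}\qquad
v(\theta)=\frac{\theta}{\sqrt{P\cL_{f_\theta}+r}} .
\]
The map $v$ is continuous, so $V=v(\Lambda)$ is compact. This set does not contain $0$ and does not depend on the sample. Let $v(\theta^1),\dots,v(\theta^N)$ be the points given by Lemma~\ref{lem:norming}, and put $G=\{f_{\theta^1},\dots,f_{\theta^N}\}$. Then $|G|\le8^M\le\exp(4M)=\exp(4n\psi)$.

Because $\sum_j\theta_j=1$ on $\Lambda$,
\[
\cL_{f_\theta}(z,y)=\Bigl(\sum_j\theta_j\bigl(y-f_j(z)\bigr)\Bigr)^2-\Bigl(\sum_j\theta_j\Bigr)^2\bigl(y-f^*(z)\bigr)^2 .
\]
So, for each sample, there is a quadratic form $q$ on $\R^M$ with $q(\theta)=(P-P_n)\cL_{f_\theta}$ on $\Lambda$. By homogeneity,
\[
q\bigl(v(\theta)\bigr)=\frac{(P-P_n)\cL_{f_\theta}}{P\cL_{f_\theta}+r}.
\]
Thus \eqref{eq:finite} says exactly that $|q|\le1/16$ at the points $v(\theta^1),\dots,v(\theta^N)$. By Lemma~\ref{lem:norming}, it implies that $|q|\le1/2$ on all of $V$, that is,
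\[
|(P-P_n)\cL_f|\le\frac{P\cL_f+r}{2}\qquad\text{for all } f\in\cC .
\]
Rearranging gives \eqref{eq:goal}, and Theorem A is proved. \qed

\begin{remark}
Inequality \eqref{eq:goal} is uniform over $\conv(F)$, so exact minimization is not needed. In the original scale, with probability at least $1-2\exp(-x)$, every $f\in\conv(F)$ satisfies
\[
R(f)-\min_{\conv(F)}R\le2\Bigl(R_n(f)-\min_{\conv(F)}R_n\Bigr)+2^{12}b^2\Bigl(4\psi_n^{(C)}(M)+\frac xn\Bigr).
\]
In particular, any algorithm that minimizes $R_n$ over $\conv(F)$ to within a constant multiple of $b^2\psi_n^{(C)}(M)$ attains the optimal rate.
\end{remark}

\end{document}
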